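# A worst-case comparison of routing schemes for robust network loading with splittable flows and budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Robust Network Loading Problem on undirected graphs with splittable flows, when at most $\Gamma\ge2$ demands reach their peak values together. We introduce priority routing, whose flow formulation has the same order of size as that of volume routing. We prove that it needs only $O(\log\Gamma)$ times the capacity of dynamic routing on every edge, whatever the size of the network and the values of the demands. For continuous capacities, this gives a polynomial-time $O(\log\Gamma)$-approximation of the dynamic problem. In contrast, volume and affine routing lose a factor $\Theta(\Gamma)$ in the worst case. More generally, when the flows are polynomials of degree $D$ in the demands, the worst-case loss lies between $\Omega(1+\Gamma/D^2)$ and $O((1+\Gamma/D^2)\log\Gamma)$. We also show that volume routing is within a factor 2 of affine routing on every instance, and that this constant is best possible.

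**Keywords:** robust network loading, budgeted uncertainty, dynamic routing, volume routing, affine routing, polynomial decision rules, approximation algorithms.

## 1 Introduction

In the Robust Network Loading Problem, integer capacities are installed at minimum cost on the edges of an undirected graph, so that every demand vector of an uncertainty set can be routed. We consider splittable flows and the budgeted set of [7], where each demand has a nominal value and a deviation, and at most $\Gamma$ deviations occur together. The cost depends on how the flows may react to the demands. *Dynamic routing* allows any reaction, and leads to a hard problem even for continuous capacities [16]. *Affine routing* [18, 20] requires the flows to be affine in the demands. In *volume routing* [5], each commodity reacts affinely to its own demand only, while in *static routing* it is split among its paths in fixed proportions. The last three schemes have compact formulations.

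Mattia and Poss [15] compare the four schemes and look for the best trade-off between cost and tractability. In their experiments, volume routing achieves most of the savings of dynamic routing, and the much larger affine formulation adds little. Their polyhedral results order the schemes by inclusion but do not measure the distance between them. This leaves two questions. How much can be gained by passing from volume routing to affine routing, or to polynomial rules of higher degree [6]? Is there a tractable scheme that stays much closer to dynamic routing?

The known guarantees depend on the size of the network. For any uncertainty polytope, static routing is within a factor $O(\log|V|)$ of dynamic routing. This follows from tree embeddings [10] by an argument of Gupta, see [8, 12], and also from [21]. The bound is tight [12], and for general polytopes the continuous dynamic problem is hard to approximate within $\Omega(\log|V|/\log\log|V|)$ under the Exponential Time Hypothesis [3]. Conditions under which affine routing coincides with static or dynamic routing are given in [20]. The bounds for affine policies under budgeted uncertainty in [9] concern covering problems with a non-negative recourse matrix, and do not apply here. A guarantee that depends on a cardinality bound instead of the graph size is known for the related problem of finding small sparse cuts [4]. For our problem with arbitrary deviations, we know of no earlier bound in terms of $\Gamma$ alone that improves on the elementary factor $\Gamma+1$.

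Our main result is a compact formulation, with $O(|K||E|)$ variables and constraints for a set $K$ of commodities, whose solutions are feasible for dynamic routing and whose optimum is within $O(\log\Gamma)$ of the dynamic one (Theorem 8). For continuous capacities it can be solved in polynomial time (Corollary 9). In the underlying scheme, a large deviation leaves a path when much smaller deviations need it. Volume and affine routing can be $\Omega(\Gamma)$ times as expensive as dynamic routing (Theorem 10), so the dependence on $\Gamma$ improves exponentially. The new bound is asymptotically better than $O(\log|V|)$ when $\Gamma=|V|^{o(1)}$.

We also determine the power of polynomial rules. The largest factor by which degree $D$ improves on volume routing is $\Theta(\min\{D^2,\Gamma\})$, and for affine routing the supremum is exactly 2 (Theorems 1 and 10, Example 2). The worst-case ratio between degree $D$ and dynamic routing is $1+\Gamma/D^2$, up to a factor $O(\log\Gamma)$ (Theorems 8 and 10). These comparisons hold for both integer and continuous capacities.

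Several ideas come from earlier work. Plotkin and Tardos [19] showed that demands of very different magnitudes can share capacity. We need a version of this fact with fixed paths and a rule of low degree. Theorem 1 combines symmetrization with Markov's inequality, as in [17], and our lower bound uses diamond graphs [13]. The analysis of demands of similar magnitude builds on region growing [14], on the telescoping argument of [10], and on the use of shortest paths as cluster centres [1, 22].

Section 2 defines the routing schemes. Section 3 compares them, relying on one theorem whose proof occupies Section 4. Section 5 contains final remarks.

## 2 Flow formulations

Let $G(V,E)$ be a connected undirected graph with edge costs $\mathbf c\ge0$. Commodity $k\in K$ has distinct endnodes $s^k,t^k$, a nominal demand $\bar d^k\ge0$ and a deviation $\hat d^k\ge0$. Let $K^+=\{k:\hat d^k>0\}$, let $\Gamma\ge2$ be an integer, and let

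$$\Delta=\Big\{\boldsymbol\delta\in[0,1]^{K^+}:\sum_k\delta^k\le\Gamma\Big\}.$$

In scenario $\boldsymbol\delta\in\Delta$, the demand of $k$ is $\bar d^k+\delta^k\hat d^k$, with $\delta^k=0$ for $k\notin K^+$. The vertices of $\Delta$ are the incidence vectors $\mathbf 1_S$ with $|S|\le\Gamma$.

A flow is a non-negative vector on the arcs obtained by orienting each edge in both directions. Its *load* $f_e$ is the sum of its values on the two arcs of $e$. For $S\subseteq V$, let $\partial S$ and $K(S)$ be the sets of edges and of commodities with exactly one endnode in $S$. We write $x(E')=\sum_{e\in E'}x_e$. All constants hidden in asymptotic notation are absolute.

### 2.1 Dynamic routing

A routing assigns to every $k$ and $\boldsymbol\delta$ an $s^k$–$t^k$ flow $f^k(\boldsymbol\delta)$ that meets the demand of $k$. Capacities $\mathbf x\in\mathbb R_+^E$ *support* it if

$$\sum_{k\in K}f_e^k(\boldsymbol\delta)\le x_e\qquad e\in E,\ \boldsymbol\delta\in\Delta.\tag{1}$$

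We denote by $\mathcal B^{dyn}$ the set of vectors that support some routing.

### 2.2 Polynomial routing and simplifications

A routing has *degree $D$* if all its arc flows are polynomials of degree at most $D$ in $\boldsymbol\delta$, or equivalently in the demands. Affine routing is the case $D=1$. In a volume routing,

$$f^k(\boldsymbol\delta)=(1-\delta^k)f^{k,-}+\delta^kf^{k,+}$$

for two fixed flows of values $\bar d^k$ and $\bar d^k+\hat d^k$. In a static routing, $f^k(\boldsymbol\delta)$ is a multiple of a fixed unit flow. The corresponding capacity sets are $\mathcal B^D$, $\mathcal B^{aff}$, $\mathcal B^{vol}$ and $\mathcal B^{stat}$.

For a scheme $r$, let $\mathrm{opt}(r)$ be the minimum of $\mathbf c^T\mathbf x$ over the integer points of $\mathcal B^r$. An inclusion $\lambda\mathcal B^{r'}\subseteq\mathcal B^r$ implies $\mathrm{opt}(r)\le\lceil\lambda\rceil\,\mathrm{opt}(r')$, and the same bound for continuous capacities.

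### 2.3 Priority routing

Let $\beta=4\Gamma^3$, and divide $K^+$ into the *classes* $K_j=\{k:\beta^j\le\hat d^k<\beta^{j+1}\}$, $j\in\mathbb Z$. The following formulation protects the network against each non-empty class separately.

$$
\begin{aligned}
fPRNL\quad\min\ &\mathbf c^T\mathbf x\\
\text{s.t. }&\bar f^k,\ \hat f^k\text{ are }s^k\text{–}t^k\text{ flows of values }\bar d^k,\ \hat d^k&&k\in K\\
&\textstyle\sum_{k\in K}\bar f_e^k+5y_e\le x_e&&e\in E\\
&\textstyle\Gamma z_e^j+\sum_{k\in K_j}\pi_e^k\le y_e&&e\in E,\ K_j\ne\emptyset\\
&z_e^j+\pi_e^k\ge\hat f_e^k&&e\in E,\ k\in K_j\\
&\mathbf y,\mathbf z,\boldsymbol\pi\ge0,\quad\mathbf x\in\mathbb Z^E.
\end{aligned}
$$

It has $O(|K||E|)$ variables and constraints, whereas the affine formulation in [15] is quadratic in $|K|$. By linear programming duality, the constraints on $\mathbf z$ and $\boldsymbol\pi$ state that

$$\sum_{k\in K_j}\delta^k\hat f_e^k\le y_e\qquad e\in E,\ j\in\mathbb Z,\ \boldsymbol\delta\in\Delta.\tag{2}$$

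Let $\mathcal B^{pri}$ be the projection of the linear relaxation on $\mathbf x$. The flows $\hat f^k$ alone may overload an edge when several classes deviate together. The routing that prevents this is constructed in Section 3.2.

## 3 Polyhedral results

### 3.1 Volume routing and polynomial routing

**Theorem 1.** *For every instance and every $D\ge1$:*

1. $2\,\mathcal B^{aff}\subseteq\mathcal B^{vol}$;
2. $(1+(D+1)^2)\,\mathcal B^D\subseteq\mathcal B^{vol}$;
3. $(1+\Gamma)\,\mathcal B^{dyn}\subseteq\mathcal B^{vol}$.

*Proof.* Let $\mathbf x$ support a routing $f$. Define a volume routing by $f^{k,-}=f^k(\mathbf 0)$ and, for $k\in K^+$, $f^{k,+}=f^k(\mathbf 1_{\{k\}})$. Its load on $e$ is affine in $\boldsymbol\delta$, so it suffices to bound this load at each vertex $\mathbf 1_S$, where it equals

$$\sum_{k\notin S}f_e^k(\mathbf 0)+\sum_{k\in S}f_e^k(\mathbf 1_{\{k\}}).\tag{3}$$

*Part 1.* If $f$ is affine and $k\in S$, then

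$$f_e^k(\mathbf 1_{\{k\}})=f_e^k(\mathbf 0)+f_e^k(\mathbf 1_S)-f_e^k(\mathbf 1_{S\setminus\{k\}})\le f_e^k(\mathbf 0)+f_e^k(\mathbf 1_S).$$

Applying (1) to $\mathbf 0$ and $\mathbf 1_S$ bounds (3) by $2x_e$.

*Part 2.* Let $S'$ contain each element of $S$ independently with probability $t$, and let $Q(t)$ be the expectation of $\sum_{k\in S'}f_e^k(\mathbf 1_{S'})$. Since $\sum_{k\in S}\delta^kf_e^k(\boldsymbol\delta)$ has degree at most $D+1$, so does $Q$. By (1), $Q$ maps $[0,1]$ into $[0,x_e]$. Markov's inequality for polynomials gives $Q'(0)\le(D+1)^2x_e$. The second sum in (3) equals $Q'(0)$, and the first is at most $x_e$.

*Part 3.* The first sum in (3), and each term of the second, is at most $x_e$. $\square$

The constant 2 cannot be reduced for any $\Gamma$.

**Example 2.** Join nodes $s$ and $t$ to nodes $u_1,\dots,u_M$ by edges of unit cost. One commodity goes from $s$ to $t$, with nominal demand $M^2$ and no deviation. Commodity $h\in\{1,\dots,M\}$ goes from $s$ to $u_h$, with nominal demand 0 and deviation $2M$.

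Let the first commodity send $M(1-\delta^h)+\sum_l\delta^l$ through $u_h$. Let commodity $h$ send $M\delta^h$ directly and $\delta^h$ on each of the $M$ walks $s,u_l,t,u_h$. This routing is affine and has load at most $M+2\Gamma$, so $\mathrm{opt}(aff)\le2M(M+2\Gamma)$.

In a volume routing, the first commodity sends a fixed amount $\phi_h$ through $u_h$, with $\sum_h\phi_h\ge M^2$. The two edges at $u_h$ need total capacity at least $2M+2\phi_h$. Hence $\mathrm{opt}(vol)\ge4M^2$, and the ratio tends to 2 as $M$ grows.

For static routing there is no bound in terms of $\Gamma$.

**Example 3.** Given $\rho>0$, take a connected graph of girth at least $\rho+2$ with $|E|/|V|$ arbitrarily large. Each edge has unit cost and is also a commodity, with nominal demand 1 and deviation $\rho$. Routing the deviations on a spanning tree gives $\mathrm{opt}(vol)\le|E|+\lceil\rho\Gamma\rceil|V|$. For a static routing, evaluate each edge in the scenario where its own commodity deviates. Every commodity contributes at least $1+\rho$ to the total, whether it uses its own edge or other paths. Thus $\mathrm{opt}(stat)\ge(1+\rho)|E|$.

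### 3.2 Feasibility of priority routing

Fix a solution of the linear relaxation of $fPRNL$. By (2), $\hat f_e^k\le y_e$ for all $k\in K^+$. We first modify the flows so that a small deviation can disturb only a few paths of a large one.

**Lemma 4.** *For each $k\in K^+$ there are a vector $\mathbf u^k$ with $0\le u_e^k\le\hat f_e^k$ and a family $\mathcal P^k$ of $s^k$–$t^k$ paths with values $g_P\ge0$ such that:*

1. *the paths of $\mathcal P^k$ have total value $\hat d^k$ and load at most $\mathbf u^k+\mathbf y/\Gamma$;*
2. *if $\hat d^h>\Gamma\hat d^k$, the paths of $\mathcal P^h$ that meet the support of $\mathbf u^k$ have total value at most $4\Gamma\hat d^k$.*

*Proof.* Choose $\mathbf u^k$ componentwise minimal in the given range so that the capacities $\mathbf u^k+\mathbf y/\Gamma$ admit a flow of value $\hat d^k$. A path decomposition of this flow satisfies statement 1.

Call a set containing $s^k$ but not $t^k$ *tight* if its cut has capacity exactly $\hat d^k$ under these capacities. By minimality, every edge in the support of $\mathbf u^k$ leaves a tight set. If $S$ and $S'$ are tight, then so are $S\cap S'$ and $S\cup S'$, and no edge of positive capacity joins $S\setminus S'$ to $S'\setminus S$. Uncrossing therefore gives tight sets $S_1\subseteq\dots\subseteq S_m$ whose cuts cover the support. Put $S_0=\emptyset$ and $S_{m+1}=V$.

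We have $y(\partial S_l)\le\Gamma\hat d^k<\hat d^h$, while $\mathbf y$ admits the flow $\hat f^h$. Hence both endnodes of $h$ lie in one set $S_{l+1}\setminus S_l$. A path of $\mathcal P^h$ that meets the support must leave this set, so it uses $\partial S_l$ or $\partial S_{l+1}$. The load of $\mathcal P^h$ is at most $2\mathbf y$, which gives statement 2. $\square$

Let $a_e^k=u_e^k/y_e\in[0,1]$, with $0/0=0$. For $h\in K_j$ and $P\in\mathcal P^h$, define the linear function

$$\sigma_P(\boldsymbol\delta)=\sum_{l\le j-2}\ \sum_{k\in K_l}\delta^k\max_{e\in P}a_e^k\ \in[0,\Gamma].$$

It measures how much the smaller deviations need $P$. Given $p:[0,\Gamma]\to[0,1]$, the *priority routing with rule $p$* sends the nominal demands on the flows $\bar f^k$. It sends the deviation of $h$ as follows: path $P\in\mathcal P^h$ receives $\delta^hg_P\,p(\sigma_P)$, and the rest follows the flow $\delta^hr_h\hat f^h/\hat d^h$, where

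$$r_h=\sum_{P\in\mathcal P^h}g_P\,(1-p(\sigma_P)).$$

**Lemma 5.** *Suppose that $1-\sigma\le p(\sigma)\le\bar p(\sigma)$ on $[0,\Gamma]$, where $\bar p:\mathbb R_+\to[0,1]$ is non-increasing. Then, in every scenario, the deviations put a load of at most $(4+\int_0^\infty\bar p)\,y_e$ on each edge $e$.*

*Proof.* Every $k$ that occurs in $\sigma_P$ for $P\in\mathcal P^h$ satisfies $\hat d^k<\hat d^h/\beta$. By Lemma 4,

$$r_h\le\sum_{P\in\mathcal P^h}g_P\sigma_P\le\Gamma\cdot4\Gamma\,\hat d^h/\beta=\hat d^h/\Gamma.$$

The remainders therefore put at most $\sum_h\delta^hy_e/\Gamma\le y_e$ on $e$.

Let $b_j=\sum_{l\le j}\sum_{k\in K_l}\delta^ka_e^k$. By (2), $0\le b_j-b_{j-1}\le1$. If $h\in K_j$ and $e\in P\in\mathcal P^h$, then $\sigma_P\ge b_{j-2}$. The load of the paths on $e$ is thus at most

$$\sum_j\sum_{h\in K_j}\delta^h\Big(u_e^h+\frac{y_e}\Gamma\Big)\bar p(b_{j-2})\le y_e+y_e\sum_j(b_j-b_{j-1})\,\bar p(b_{j-2}).$$

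For $b\in[b_{j-1},b_j]$ we have $b_{j-2}\ge b-2$. Hence the last sum is at most $\int_0^\infty\bar p(\max\{b-2,0\})\,db=2+\int_0^\infty\bar p$. $\square$

**Corollary 6.** *We have $\mathcal B^{pri}\subseteq\mathcal B^{dyn}$, and $(3+2\Gamma/D^2)\,\mathcal B^{pri}\subseteq\mathcal B^D$ for every $D\ge1$.*

*Proof.* For the first inclusion, take $p(\sigma)=\bar p(\sigma)=\max\{1-\sigma,0\}$.

For the second, let $m=\min\{\lceil D/2\rceil,\lfloor\sqrt\Gamma\rfloor\}$, write $\sigma=\Gamma\sin^2\theta$, and consider the normalized Fejér kernel

$$\Psi(\sigma)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2=\sum_{|l|<m}\frac{m-|l|}{m^2}\cos2l\theta.$$

It is a polynomial of degree $m-1$ in $\sigma$, and $0\le\Psi(\sigma)\le\min\{1,\Gamma/(m^2\sigma)\}$ on $[0,\Gamma]$. From $1-\cos2l\theta\le2l^2\sin^2\theta$ we obtain $1-\Psi(\sigma)\le(m^2-1)\sigma/(3\Gamma)\le\sigma/3$.

Lemma 5 then applies to $p=\Psi^2$ and $\bar p(\sigma)=\min\{1,\Gamma/(m^2\sigma)\}^2$. The routing has degree $2m-1\le D$. Since $m\ge\frac12\min\{D,\sqrt\Gamma\}$,

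$$4+\int_0^\infty\bar p=4+\frac{2\Gamma}{m^2}\le12+\frac{8\Gamma}{D^2}\le5\Big(3+\frac{2\Gamma}{D^2}\Big).\qquad\square$$

### 3.3 The distance to dynamic routing

It remains to show that constraints (2) are cheap to satisfy. The following result, proved in Section 4, handles one class.

**Theorem 7.** *Let $T\ge2$, let the costs be positive integers, and let $\mathbf x\ge0$ satisfy $x(\partial S)\ge1$ whenever $K(S)\ne\emptyset$. Let $\mathcal D$ be the set of vectors $\mathbf d\in\mathbb R_+^K$ with $\sum_kd^k\le T$ and $\sum_{k\in K(S)}d^k\le x(\partial S)$ for all $S\subseteq V$. Then there are $s^k$–$t^k$ paths $P^k$ such that*

$$\sum_{e\in E}c_e\max_{\mathbf d\in\mathcal D}\sum_{k:\,e\in P^k}d^k\le O(\log T)\,\mathbf c^T\mathbf x.$$

**Theorem 8.** *There is an absolute constant $C$ such that, for every instance of Section 2 and every $D\ge1$:*

1. $(C\log\Gamma)\,\mathcal B^{dyn}\subseteq\mathcal B^{pri}\subseteq\mathcal B^{dyn}$;
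2. $C(3+2\Gamma/D^2)(\log\Gamma)\,\mathcal B^{dyn}\subseteq\mathcal B^D$.

*Proof.* By Corollary 6, only the first inclusion of statement 1 needs proof. Let $\mathbf x\in\mathcal B^{dyn}$ and fix a class $K_j$. Let $\mathcal Y_j$ be the set of vectors $\mathbf y$ for which some flows $\hat f^k$, $k\in K_j$, satisfy (2). It is a polyhedron with recession cone $\mathbb R_+^E$.

Divide $\mathbf x$ and the deviations of $K_j$ by $\beta^j$. Each deviation is now at least 1. Any set of at most $\Gamma$ of them can be routed within the scaled capacities and has total value at most $T=\Gamma\beta=4\Gamma^4$. Theorem 7 therefore applies. After scaling back, it gives

$$\min_{\mathbf y\in\mathcal Y_j}\mathbf c^T\mathbf y\le\alpha\,\mathbf c^T\mathbf x$$

for every positive integer vector $\mathbf c$, where $\alpha=O(\log\Gamma)$ depends only on $\Gamma$. By homogeneity and continuity, this holds for all $\mathbf c\ge0$. Thus no hyperplane separates $\alpha\mathbf x$ from $\mathcal Y_j$.

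The single vector $\mathbf y=\alpha\mathbf x$ therefore belongs to every $\mathcal Y_j$. As $\mathbf x$ also admits the nominal demands, $(1+5\alpha)\mathbf x\in\mathcal B^{pri}$. $\square$

**Corollary 9.** *The optimum of $fPRNL$ is at most $O(\log\Gamma)\,\mathrm{opt}(dyn)$. With continuous capacities, the dynamic problem has a polynomial-time $O(\log\Gamma)$-approximation algorithm.*

*Proof.* Both claims follow from Theorem 8. The algorithm solves the linear relaxation of $fPRNL$. $\square$

The logarithm cannot be removed for this formulation. The single-sink instances of [12] have zero nominal demands and equal deviations, so $\mathcal B^{pri}=5\,\mathcal B^{stat}$ for them, and their gap is logarithmic. We now show that the terms $\Gamma/D^2$ in Theorem 8 and $D^2$ in Theorem 1 are also necessary.

**Theorem 10.** *For every $\Gamma\ge2$ there is an instance with unit costs and zero nominal demands such that, for all $D\ge1$,*

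$$\frac{\mathrm{opt}(vol)}{\mathrm{opt}(dyn)}=\Theta(\Gamma),\qquad\frac{\mathrm{opt}(D)}{\mathrm{opt}(dyn)}=\Theta\Big(1+\frac\Gamma{D^2}\Big).$$

*The same holds for continuous capacities.*

*Proof.* Let $G_0$ be an edge, whose ends are its *poles*. The graph $G_{i+1}$ consists of $\beta$ parallel *branches* between two poles, each made of two copies of $G_i$ in series. Thus $G_i$ has $(2\beta)^i$ edges, and its poles are at distance $2^i$ and are joined by $\beta^i$ edge-disjoint paths. Take $G=G_m$ with $m=\lfloor\Gamma/2\rfloor$. For each $i<m$ and each copy of $G_i$, create a commodity between its poles with deviation $\beta^i$.

Routing every commodity inside its own copy satisfies (2) with $\mathbf y=\mathbf 1$. By Corollary 6, $\mathrm{opt}(dyn)\le5|E|$ and $\mathrm{opt}(D)=O(1+\Gamma/D^2)|E|$.

Now let $\mathbf x$ support a volume routing. For an edge $e$, let $S_e$ be the set of commodities whose branch contains $e$. Then $|S_e|=2m\le\Gamma$, so $x_e\ge\sum_{k\in S_e}f_e^{k,+}$. A commodity of $K_i$ joins the middle of its branch to one of its ends, so each of its paths has at least $2^i$ edges in that branch. There are $(2\beta)^{m-i}$ such commodities, and hence

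$$x(E)\ge\sum_{i<m}(2\beta)^{m-i}\,2^i\beta^i=m|E|.$$

By Theorem 1, $\mathrm{opt}(dyn)=\Omega(|E|)$, $\mathrm{opt}(D)=\Omega(\Gamma|E|/D^2)$ and $\mathrm{opt}(vol)=O(\Gamma|E|)$. Together with $\mathrm{opt}(D)\ge\mathrm{opt}(dyn)$, these bounds prove the claims. None of them relies on the integrality requirement. $\square$

## 4 Routing demands of bounded total value

This section proves Theorem 7. We cluster the nodes at geometrically increasing distances and route through the clusters. The usual analysis pays at every distance scale, even where the network looks like a path, which leads to $\log|V|$. We avoid this by keeping a nearly shortest path as a cluster centre over many scales. Sets called tokens ensure that each edge pays only $O(\log T)$ times.

Replace each edge $e$ by a path of $c_e$ edges of capacity $x_e$. This preserves the hypotheses and the set $\mathcal D$, so we assume unit costs. We call $x(E')$ the *weight* of $E'$ and put $\nu=x(E)$. Since $\mathbf x$ is feasible for the cut relaxation of the Steiner forest problem, some forest $F$ with at most $2\nu$ edges connects the endnodes of every commodity [2, 11].

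Let $J=\lceil\log_2T\rceil$ and $R_i=10^{5i}J$. The *scale* $i$ ranges from 0 to an integer $I\ge2$ with $R_{I-1}>10(|V|+\nu)$. We will *buy* edge sets $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_I$. Let $\mathrm{dist}_i$ be the shortest-path distance when the edges of $A_i$ have length 0 and all others length 1. It does not increase with $i$. When working at scale $i$, we write $R$ for $R_i$, and distances and closed balls $B(v,r)$ refer to $\mathrm{dist}_i$. An edge *lies in* a node set if both its ends do.

### 4.1 Tokens

A *token* is a node set with a *level* in $\{0,\dots,J\}$, a scale $s$, and a positive *size*. The size is at most $20R_s$ and bounds the diameter of the set under $\mathrm{dist}_s$. In particular, tokens of scale less than $i$ have size at most $R_i/1000$. The tokens of scale 0 are the edges of $F$, with level 0 and size 1.

An edge is *$(i,j)$-open* if it lies in no token of scale less than $i$ and level at least $j$. This property is preserved when $i$ decreases or $j$ increases. At scale $i$, let $o_j(Y)$ be the weight of the $(i,j)$-open edges lying in $Y$.

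A *$j$-escape* from $v$ is a path from $v$ to a node at distance at least $R/10$ that has at most $R/100$ unbought $(i,j)$-open edges. The *rank* of $v$ at scale $i$ is the largest $j\le J$ for which $v$ has a $j$-escape, or $-1$ if there is none.

We construct $A_i$ and the tokens of scale $i$ for $i=1,\dots,I$.

**Level $J$.** We maintain a set of *anchors*, initially empty. Each is a node with a radius, and every earlier token of level $J$ is contained in the ball of an anchor. Start scale $i$ with $A_i=A_{i-1}$, no hubs and no marked edges. Apply the following operations while possible, always using the current distances.

(a) Suppose that a $J$-escape exists, and follow it. Whenever the next edge is not $(i,J)$-open, it lies in the ball of an anchor. In that case, go by shortest paths to this anchor and then to the last node of the escape in its ball. Buy the resulting walk. Among the anchors visited, keep only one of largest radius.

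(b) If the unmarked $(i,J)$-open edges in some $B(v,4R)$ have weight at least $2^JR$, declare $v$ a *hub* and mark all edges in that ball.

(c) If two hubs are within distance $30R$, buy a shortest path between them and discard one of them.

The process is finite, since (a) buys a new edge, (b) marks a new edge and (c) removes a hub. Each remaining hub $v$ gives a token $B(v,10R)$ of level $J$ and size $20R$, and becomes an anchor of radius $10R$.

**Levels $j<J$.** Call a ball $B(v,2R)$ *$j$-dense* if $o_j(B(v,2R))\ge2^jR$. Choose a maximal family of disjoint $j$-dense balls. Each chosen ball $B(v,2R)$ gives a token $B(v,6R)$ of level $j$ and size $12R$.

**Lemma 11.** *The construction has the following properties.*

1. *The values $R$ of all hubs sum to at most $\nu/2^J$, and $|A_I|=O(\nu/T)$.*
2. *At each scale $i\ge1$, all ranks are less than $J$. If $v$ is farther than $8R$ from all hubs of that scale, then $o_J(B(v,4R))<2^JR$.*
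3. *For $j<J$, no edge in a $j$-dense ball of scale $i$ is $(i+1,j)$-open.*
4. *The tokens of level at least $j$ have total size $O(\nu/2^j)$.*

*Proof. Part 1.* A marked edge stays within $4R$ of a hub, so it is not $(i+1,J)$-open. Each edge is thus counted in at most one application of (b), and the values $R$ of all these applications sum to at most $\nu/2^J$. This also bounds the purchases in (c), up to a factor 30.

In (a), each anchor is visited at most once. If their radii sum to $\rho$, the length of the walk lies between $R/10$ and $R/100+2\rho$. Hence $\rho\ge9R/200$, and the length is at most $3\rho$. After the purchase these anchors are at distance 0, so the retained ball contains the others. Each radius is at most $R/10^4$, so the total radius of the anchors drops by at least $\rho/2$. The total radius ever created is at most $10\nu/2^J$.

*Part 2.* Operations (a) and (b) no longer apply, and the ball in the statement has no marked edge.

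*Part 3.* A $j$-dense ball meets a chosen one, and is contained in its token.

*Part 4.* By Part 3, each edge contributes to at most one chosen $j$-dense ball over all scales. These balls therefore give tokens of total size at most $12\nu/2^j$. We sum over the levels and add the hub tokens and, for $j=0$, the edges of $F$. $\square$

Among nodes of low rank, we can cut at any prescribed distance while using only open edges.

**Lemma 12.** *Fix a scale $i\ge1$, a level $j$ and a set $Y$ of nodes of rank less than $j$. Let $\psi:V\to\mathbb R$ be 1-Lipschitz. There is a function $\tilde\psi$ on $Y$ such that:*

1. *$\psi-R/10\le\tilde\psi\le\psi$;*
2. *along an edge lying in $Y$, $\tilde\psi$ changes by at most 10, and it does not change unless the edge is $(i,j)$-open;*
3. *for every $a$ there is $t\in[a,a+R]$ such that the edges lying in $Y$ and leaving $\{\tilde\psi\le t\}$ have weight at most $10\,o_j(Y\cap\{\psi\le a+2R\})/R$.*

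*Proof.* For a path $Q$, let $n(Q)$ be its number of unbought $(i,j)$-open edges. Let $\tilde\psi(u)$ be the minimum of $\psi(w)+10n(Q)$ over all $w\in Y$ and all paths $Q$ from $w$ to $u$ inside $Y$. Statement 2 and the bound $\tilde\psi\le\psi$ are immediate.

Such a path splits into at most $100n(Q)/R+1$ subpaths, each with $n\le R/100$. None of them is a $j$-escape, so $\mathrm{dist}_i(w,u)\le10n(Q)+R/10$. This proves statement 1. Statement 3 follows by averaging over $t$, since both ends of a separated edge satisfy $\psi\le a+2R$. $\square$

We call $\tilde\psi$ the *$j$-smoothing* of $\psi$ on $Y$.

### 4.2 Chains

A *chain* of scale $i$ around a node $v$ is a sequence of nodes $z_1,\dots,z_m\in B(v,R/5)$ whose positions $\mathrm{pos}(z_a)=\sum_{b<a}\mathrm{dist}_i(z_b,z_{b+1})$ satisfy

$$|\mathrm{pos}(z_a)-\mathrm{pos}(z_b)|\le100\,\mathrm{dist}_i(z_a,z_b).\tag{4}$$

Its *segments* are shortest paths between consecutive nodes. Their total length is at most $40R$.

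We choose chains for $i=I,\dots,1$. Let $W_i$ be the set of nodes at distance at least $R$ from every chain of scale greater than $i$. Scan the nodes of $W_i$ of non-negative rank in order of non-increasing rank. Select a node as a *centre* if it is farther than $R$ from the centres already selected at this scale. Each centre receives one chain around it, specified below.

Two distinct chains, the smaller of whose scales is $i$, are more than $R_i/2$ apart under $\mathrm{dist}_i$. We refer to this as the *separation property*.

For a chain $O$ of scale $s$, let $Z_O$ be the set of edges that, for some $1\le i<s$, are $(i-1,0)$-open and have an end within $4R_i$ of $O$ under $\mathrm{dist}_i$.

**Lemma 13.** *The chains can be chosen so that:*

1. *the sum of $2^{\mathrm{rank}(v)}R$ over the centres $v$ of all scales is $O(J\nu)$;*
2. *$\sum_Ox(Z_O)=O(J\nu)$.*

*Proof. Part 1.* Fix $j<J$. Before choosing any centre, define families of sets $\mathcal L_0=\emptyset,\mathcal L_1,\dots,\mathcal L_I$. To obtain $\mathcal L_i$, add to $\mathcal L_{i-1}$ the tokens of scale $i-1$ and level at least $j$. Then, while the members of scale less than $i$ that meet some ball $B(w,R/10)$ have total size at least $2R$, replace them by their union. The union has diameter at most $R/4$, and we give it scale $i$ and size $R$.

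Each replacement lowers the total size by at least the size of the new member. By Lemma 11, all the sets that ever occur have total size $O(\nu/2^j)$.

Let $v$ be a centre of scale $i$ and rank $j$. If a member of $\mathcal L_i$ of scale $i$ meets $B(v,R/10)$, let the chain be the single node $v$ and charge $R$ to this member. A member receives at most one such charge, because centres of scale $i$ are more than $R$ apart.

Otherwise, the members meeting $B(v,R/10)$ have total size less than $2R$, and each has size at most $R/1000$. For each of them, temporarily join all its nodes pairwise by edges of length $1/100$ of its size. Take a shortest path, in this augmented graph, from $v$ to $\{w:\mathrm{dist}_i(v,w)\ge R/10\}$, stopped at its first node in that set. Its nodes form the chain. They lie in $B(v,R/5)$. They satisfy (4), because subpaths are shortest and no length has been divided by more than 100.

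A $j$-escape from $v$, stopped at distance $R/10$, can be shortcut using at most one new edge per member. The chosen path therefore has length at most $3R/100$. Being shortest, it also uses at most one new edge per member. Since it reaches distance $R/10$, the members that it uses have total size at least $7R/100$. Charge $R$ to them in proportion to their sizes. By the separation property, a member meets at most one chain of scale greater than its own.

Every member is thus charged a constant multiple of its size. Hence the values $R$ of the centres of rank $j$ sum to $O(\nu/2^j)$. Summing over $j$ proves statement 1.

*Part 2.* Let $O$ have scale $s$ and centre $v$. The edges of $Z_O$ lie in the ball $B(v,2R_s)$ of scale $s$. By Lemma 11(3), those that are $(s+1,0)$-open have weight less than $R_s$. They contribute $O(J\nu)$ in total, by Part 1.

For any other $e\in Z_O$, let $t\le s$ be the last scale at which $e$ is $(t,0)$-open. The scale $i$ in the definition of $Z_O$ is at most $i'=\min\{t+1,s-1\}$. So $e$ has an end within $4R_{i'}$ of $O$ under $\mathrm{dist}_{i'}$. By the separation property, $e$ and $i'$ determine $O$. Since $i'\in\{t-1,t,t+1\}$, each edge is counted at most three times in this way. $\square$

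### 4.3 Labels

We give each node $u$ a *label* $q_i(u)$ at every scale, with $q_0(u)=u$. Fix $i\ge1$. The *buffers* of scale $i$ are the hubs and centres of scale $i-1$ or, if $i=1$, the nodes of $F$.

We first partition $W_i$. Starting from $U=W_i$, we remove one *part* from $U$ for each hub, then for each centre in order of selection, and then for each buffer. For such a node $v$, put $j=J$ if it is a hub, $j=\mathrm{rank}(v)+1$ if it is a centre, and $j=0$ if it is a buffer. Its part is $\{\tilde\psi\le t\}$, where $\tilde\psi$ is the $j$-smoothing of $\mathrm{dist}_i(v,\cdot)$ on the current set $U$, and $t\ge R$ is chosen below.

The part contains $U\cap B(v,R)$. Every node of $W_i$ of non-negative rank is within $R$ of a centre of at least the same rank. Hence all ranks in $U$ are less than $j$ at each step, as Lemma 12 requires. The nodes left at the end have rank $-1$. They form the *residual part*, for which we put $j=0$.

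For a hub, choose $t\in[8R,9R]$ by Lemma 12(3). For a centre or a buffer, let $M=R/40$, $S_m=\{\tilde\psi\le R+10m\}$ and $\omega_m=o_j(S_m)$ for $0\le m\le2M$. The edges between $S_m$ and $U\setminus S_m$ have weight at most $\omega_{m+1}-\omega_m$. The part is one of the sets $S_m$, chosen as follows.

(i) If $\omega_M\le2^jR$, choose $m<M$ with $\omega_{m+1}-\omega_m\le2^jR/M$.

(ii) Otherwise, let $g\ge1$ be the integer with $2^{j+g-1}R\le\omega_{2M}<2^{j+g}R$. The set $S_{2M}\subseteq B(v,2R)$ contains a node farther than $8R$ from all hubs, so $j+g-1<J$ by Lemma 11(2). As $\omega_{2M}<2^g\omega_M$ and $g\le M$, we can choose $M\le m<2M$ with $\omega_{m+1}\le2^{g/M}\omega_m\le(1+g/M)\,\omega_m$.

Next, if there are chains of scale greater than $i$, we split every part, including the residual one. Take the $j$-smoothing, on that part, of the distance to these chains, and choose a threshold in $[2R,3R]$ by Lemma 12(3). The nodes at or below the threshold, and the nodes outside $W_i$, are called *near*.

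A near node is within $4R$ of exactly one chain of scale greater than $i$, and this chain is its label. Any other node in the part of $v$ has label $v$. Any other node of the residual part has label $\bot$. Labels that come from different parts or scales are regarded as distinct, unless they are the same chain or both $\bot$. We will use three consequences of these definitions.

- **(L1)** A label $q_i(u)\ne\bot$ has a node within $10R_i$ of $u$. The scales at which $u$ is labelled by a given chain of scale $s$, if there are any, form an interval ending at $s-1$. Indeed, if $u$ has that label at scale $i<s-1$, its distance to the chain is less than $R_{i+1}$.
- **(L2)** For $i\ge1$, we have $q_i(u)\ne\bot$ if $u$ has non-negative rank or is within $R_i$ of a buffer.
- **(L3)** Let $E_i$ be the set of edges whose ends have different labels at scale $i$. For $i\ge1$, each such edge is cut by the removal or by the splitting of a part. Indeed, all neighbours of $V\setminus W_i$ are near, and adjacent near nodes have the same label.

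**Lemma 14.** $\sum_{i=0}^IR_{i+1}\,x(E_i)=O(J\nu)$.

*Proof.* The term $i=0$ is $R_1\nu=O(J\nu)$. For $i\ge1$, define the *price* of a part as $R$ times the weight of the edges cut by its removal and its splitting. By (L3), it suffices to bound the sum of the prices.

The part of a hub $v$ has price $O(o_J(B(v,10R)))$. These balls are disjoint at each scale, and their edges are not $(i+1,J)$-open. The total is $O(\nu)$.

In case (i), the price is $O(2^jR)$. The total over the centres is $O(J\nu)$ by Lemma 13(1). The same bound holds for the buffers, by Lemmas 11(1) and 13(1) and because $F$ has at most $4\nu$ nodes.

In case (ii), the price is $O(g\,\omega_m)$. The ball $B(v,2R)$ is $j'$-dense for the $g$ levels $j'=j,\dots,j+g-1$. For each of them, every edge counted in $\omega_m$ is $(i,j')$-open but not $(i+1,j')$-open. This happens at most once for a given edge and level, and the parts of one scale are disjoint. The total is $O(J\nu)$.

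Finally, the price of the residual part is at most 10 times the weight of its $(i,0)$-open edges within $4R$ of a chain $O$ of larger scale. Such an edge belongs to $Z_O$. It is counted for $O$ at only one scale, since its ends are outside $W_{i'}$ for all $i'$ strictly between $i$ and the scale of $O$. Lemma 13(2) completes the proof. $\square$

**Lemma 15.** *For every commodity there is a scale at which its endnodes have the same label. Up to and including the first such scale, neither endnode has label $\bot$.*

*Proof.* Call the endnodes $s$ and $t$. They are buffers of scale 1, so their labels at that scale are not $\bot$. Suppose that their labels differ at a scale $i\ge1$. Then the path $Q$ joining them in $F$ has an edge in $E_i$.

This edge is not $(i,0)$-open. By (L3) and Lemma 12(2), it is cut by the removal or the splitting of the part of a hub or a centre $v$. It therefore has an end within $10R_i$ of $v$. There are no hubs or centres at scales $I-1$ and $I$, so $i<I$ and $v$ is a buffer of scale $i+1$.

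If $Q$ reaches distance $R_{i+1}/10$ from $s$ under $\mathrm{dist}_{i+1}$, then $s$ has non-negative rank at scale $i+1$. Otherwise $s$ is within $R_{i+1}$ of $v$. In both cases $q_{i+1}(s)\ne\bot$ by (L2). The same applies to $t$, and the claim follows by induction. $\square$

### 4.4 Paths

*Proof of Theorem 7.* We define the paths and then bound their cost.

*Part 1: the paths.* A *transition set* of scale $i\ge1$ is a non-empty set

$$X=\{u:q_{i-1}(u)=\lambda,\ q_i(u)=\mu\},$$

where $\lambda\ne\mu$ and neither is $\bot$. By (L1), $\lambda$ is a single node or a chain of scale exactly $i$. Hence $X$ has diameter at most $R_i$, and we can fix a node $a_X$ of $\mu$ within $11R_i$ of every node of $X$. The *connector* of $X$ consists of $\lambda$, its segments if it is a chain, and a shortest path from $\lambda$ to $a_X$. It has $O(R_i)$ unbought edges.

Consider a commodity, and let $i^*$ be the first scale at which its endnodes have the same label. From each endnode $u$, follow in turn the connectors of the transition sets of scale at most $i^*$ that contain $u$. By Lemma 15, both walks reach the common label. If this label is a chain, join them along its segments. Let $P^k$ be a simple path contained in the resulting walk.

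*Part 2: bought edges and connectors.* A bought edge has load at most $T$, so these edges cost $O(\nu)$ by Lemma 11(1).

A commodity uses the connector of $X$ only if exactly one of its endnodes is in $X$, because their labels differ below $i^*$. The load of the connector is thus at most $x(\partial X)$ for every $\mathbf d\in\mathcal D$. The transition sets of scale $i$ are disjoint, and their cuts are contained in $E_{i-1}\cup E_i$. By Lemma 14, the connectors cost $O(J\nu)$.

*Part 3: the final portions along chains.* Let $O$ be a chain of scale $s$, and put

$$\phi(u)=\min_{z\in O}\{\mathrm{pos}(z)+100\,\mathrm{dist}_s(z,u)\}.$$

By (4), $\phi$ extends the positions. It is 100-Lipschitz at every scale up to $s$.

Define $\Phi_O(u)=0$ if $u$ never has label $O$. Otherwise, let $i(u)\ge1$ be the lowest scale at which it does. If $q_{i(u)-1}(u)\ne\bot$, then $u$ belongs to a transition set $X$ of scale $i(u)$, and we set $\Phi_O(u)=\mathrm{pos}(a_X)$. If $q_{i(u)-1}(u)=\bot$, we set $\Phi_O(u)=100\,\tilde\psi(u)$, where $\tilde\psi$ is the 0-smoothing of $\phi/100$ on the residual part of scale $i(u)-1$. In both cases $|\Phi_O(u)-\phi(u)|=O(R_{i(u)})$.

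A commodity whose walks are joined along $O$ travels between the positions $\Phi_O(s^k)$ and $\Phi_O(t^k)$. For almost every position $\tau$, the load there is therefore at most $x(\partial\{\Phi_O>\tau\})$. Integrating over $\tau$ bounds the cost along $O$ by

$$\sum_{e=\{u,v\}\in E}x_e\,|\Phi_O(u)-\Phi_O(v)|.\tag{5}$$

Consider a non-zero term of (5). If only one of $u,v$ ever has label $O$, then $e\in E_{s-1}$ by (L1), and the difference is $O(R_s)$. Otherwise let $i=\max\{i(u),i(v)\}$. If $e\in E_{i-1}$, the difference is $O(R_i)$. If $e\notin E_{i-1}$, then $i(u)=i(v)$ by (L1), and the two nodes have the same label at scale $i-1$. As the term is non-zero, this label is $\bot$. By Lemma 12(2), $e\in Z_O$ and the difference is at most 1000.

A term $O(R_i)x_e$ with $e\in E_{i-1}$ arises only for a chain that labels an end of $e$ at scale $i-1$ or $i$, hence for at most four chains. By Lemmas 13(2) and 14, the sum of (5) over all chains is $O(J\nu)$.

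The total cost is $O(J\nu)=O(\log T)\,\mathbf c^T\mathbf x$. $\square$

## 5 Conclusion

For undirected networks with splittable flows and budgeted uncertainty, our results give a worst-case explanation of the experiments in [15]. Volume routing can improve on static routing by an arbitrarily large factor, while affine routing can improve on volume routing by a factor of at most 2. Both may still be a factor of order $\Gamma$ away from dynamic routing. Polynomial rules need a degree close to $\sqrt\Gamma$ to reduce this factor to $O(\log\Gamma)$, and degree $\lceil\sqrt\Gamma\rceil$ suffices. Priority routing gives the same guarantee with a formulation of the same order of size as the volume one.

The constants in Section 4 are large, and we have not tested the new formulation numerically. The networks of Theorem 10 have size exponential in $\Gamma$, which the $O(\log|V|)$ bound makes unavoidable. Our polynomial-time claim concerns continuous capacities only, since $fPRNL$ itself contains the deterministic Network Loading Problem. It remains open whether the factor $\log\Gamma$ between our two bounds for routings of degree $D$ can be removed.
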